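\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tens}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\tX}{\tens{X}}
\newcommand{\tY}{\tens{Y}}
\newcommand{\hY}{\widehat{\tens{Y}}}
\newcommand{\tG}{\tens{G}}
\newcommand{\tD}{\tens{D}}
\newcommand{\mA}{\matr{A}}
\newcommand{\mB}{\matr{B}}
\newcommand{\mC}{\matr{C}}
\newcommand{\mD}{\matr{D}}
\newcommand{\mM}{\matr{M}}
\newcommand{\mP}{\matr{P}}
\newcommand{\mU}{\matr{U}}
\newcommand{\mV}{\matr{V}}
\newcommand{\mW}{\matr{W}}
\newcommand{\mX}{\matr{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\unfold}[2]{\matr{#1}^{(#2)}}
\newcommand{\mlprod}[4]{[\![#1;\,#2,#3,#4]\!]}
\newcommand{\cpd}[3]{[\![#1,#2,#3]\!]}
\newcommand{\rank}[1]{\operatorname{rank}\{#1\}}
\newcommand{\Span}[1]{\operatorname{Span}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
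\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Hyperspectral Super-Resolution\\
with the Coupled Tucker Model:\\
A Fiber-Based Proof of Recoverability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pr\'evost, Usevich, Comon and
Brie on the recovery of a tensor of low multilinear rank from a
hyperspectral and a multispectral image. The proof compares two
solutions fiber by fiber. It rests on a dimension count and never
solves for the core tensor. The deterministic and generic forms of the
theorem are both obtained in full, including their non-uniqueness
statements. We also show that the sufficient conditions of the theorem
are necessary.
\end{abstract}

\section{Introduction}

\emph{Hyperspectral super-resolution} (HSR) \cite{Yokoya} starts from
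two views of one scene. The hyperspectral image (HSI) has many bands
and coarse pixels, while the multispectral image (MSI) has fine pixels
and few bands. The unknown is the \emph{super-resolution image} (SRI),
which has the pixels of the MSI and the bands of the HSI. The two views
can determine it only under a structural assumption, such as low rank.

Kanatsoulis \emph{et al.} \cite{KFSM} obtained recovery guarantees
under a canonical polyadic (CP) model. Pr\'evost, Usevich, Comon and
Brie \cite{PUCB} then treated the Tucker model. Their main theorem,
stated in a deterministic and a generic form
\cite[Theorems~V.1 and~V.4]{PUCB}, gives rank conditions under which
the SRI is unique and others under which it is not. Its proof goes
through the normal equations for the core tensor and the spectrum of a
Kronecker sum. Later Tucker-based guarantees concern inter-image
variability \cite{Borsoi}, another fusion algorithm \cite{PCB}, and
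non-separable blurring \cite{Wang}.

A related line of work gives explicit formulas for a low-rank matrix or
tensor in terms of its projections \cite{CC} or of sampled fibers
\cite{Zhang,HH,CHHN}. It relies on the familiar principle that a sample
of fibers which has the rank of the whole array spans all of its
fibers. This principle also serves in \cite{PUCB} to read the factors
of the true SRI from the data.

In this paper, we apply the same principle to an \emph{arbitrary}
solution of the HSR problem, and observe that the core tensor can then
be ignored. The fibers of the difference of two solutions lie in
subspaces on which one of the two degradations is injective, so the
difference vanishes. Non-uniqueness is shown by adding one rank-one
tensor. No external theorem is needed in the deterministic case. The
argument also removes the partial uniqueness theorem of \cite{Guo} from
the CP corollary of \cite{PUCB}, and leads to a converse which, to our
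knowledge, is new.

Section~\ref{sec:notation} fixes the notation and the model, and
Section~\ref{sec:core} reviews the existing proofs. The new proof and
its consequences are in Section~\ref{sec:main}, which does not depend
on Section~\ref{sec:core}.

\section{Background and notation}\label{sec:notation}

\subsection{Basic notation}

We keep the conventions of \cite{PUCB}; see \cite{KB} for background.
The symbols $\otimes$, $\boxtimes$ and $\odot$ stand for the tensor,
Kronecker and Khatri--Rao products, and $\Span{\mA}$ is the column
space of $\mA$. Tuples are compared entrywise.

A mode-$p$ \emph{fiber} of a real third-order tensor $\tX$ is a vector
obtained by fixing all indices but the $p$th. These fibers are the rows
of the unfolding $\unfold{X}{p}$. We write $S_p(\tX)$ for their span,
so that $\dim S_p(\tX)=\rank{\unfold{X}{p}}$.

Contraction with a matrix is defined by
$[\tX\bullet_1\mM]_{ijk}=\sum_\ell M_{i\ell}\mathcal{X}_{\ell jk}$, and
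similarly in modes 2 and 3. Contractions in different modes commute. By
definition, a contraction in mode $p$ multiplies each mode-$p$ fiber by
$\mM$, and forms linear combinations of the fibers of any other mode
$q\neq p$. Thus
\begin{equation}\label{eq:fibers}
\begin{split}
S_p(\tX\bullet_p\mM)&=\mM S_p(\tX),\\
S_q(\tX\bullet_p\mM)&\subseteq S_q(\tX).
\end{split}
\end{equation}

\subsection{Tensor decompositions}

The \emph{multilinear rank} of a tensor is the triple of the ranks of
its unfoldings. Fix positive integers $\vect{R}=(R_1,R_2,R_3)$. The SRI
is modeled as
\begin{equation}\label{eq:tucker}
\tY=\mlprod{\tG}{\mU}{\mV}{\mW}
:=\tG\bullet_1\mU\bullet_2\mV\bullet_3\mW,
\end{equation}
with core $\tG\in\RR^{R_1\times R_2\times R_3}$ and factors
$\mU\in\RR^{I\times R_1}$, $\mV\in\RR^{J\times R_2}$,
$\mW\in\RR^{K\times R_3}$. By \eqref{eq:fibers},
\begin{equation}\label{eq:spans}
\begin{gathered}
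S_1(\tY)\subseteq\Span{\mU},\quad S_2(\tY)\subseteq\Span{\mV},\\
S_3(\tY)\subseteq\Span{\mW},
\end{gathered}
\end{equation}
so every tensor of this form has multilinear rank at most $\vect{R}$.
In matrix form, \eqref{eq:tucker} reads
$\unfold{Y}{1}=(\mW\boxtimes\mV)\unfold{G}{1}\mU^\T$, and similarly in
the other modes.

The CP model $\cpd{\mA}{\mB}{\mC}$ with $F$ terms is the special case
in which the core is the $F\times F\times F$ diagonal tensor of ones.
Its first unfolding is $(\mC\odot\mB)\mA^\T$.

\subsection{Degradation model}

The noiseless MSI and HSI are
\begin{equation}\label{eq:model}
\tY_M=\tY\bullet_3\mP_M,\qquad
\tY_H=\tY\bullet_1\mP_1\bullet_2\mP_2,
\end{equation}
where $\mP_1\in\RR^{I_H\times I}$, $\mP_2\in\RR^{J_H\times J}$ and
$\mP_M\in\RR^{K_M\times K}$. In HSR one has
\begin{equation}\label{eq:strict}
I_H<I,\qquad J_H<J,\qquad K_M<K,
\end{equation}
but we need these inequalities only for the converse results.

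We call $\hY\in\RR^{I\times J\times K}$ \emph{consistent} if
\eqref{eq:model} holds with $\hY$ in place of $\tY$. A \emph{solution}
is a consistent tensor of multilinear rank at most $\vect{R}$; in
particular, $\tY$ is a solution. By \eqref{eq:fibers}, every consistent
$\hY$ satisfies
\begin{equation}\label{eq:observed}
\begin{gathered}
S_1(\tY_M)\subseteq S_1(\hY),\quad S_2(\tY_M)\subseteq S_2(\hY),\\
S_3(\tY_H)\subseteq S_3(\hY).
\end{gathered}
\end{equation}

\section{Factorization-based proofs}\label{sec:core}

The proof in \cite{PUCB} follows the SCOTT algorithm of that paper.
Orthonormal factors are taken from the row spaces of $\unfold{Y}{1}_M$,
$\unfold{Y}{2}_M$ and $\unfold{Y}{3}_H$, and the core is fitted to both
images by least squares. The normal matrix, of order $R_1R_2R_3$, is
written as a Kronecker sum. The theorem on the eigenvalues of such sums
\cite[Theorem~13.16]{Laub} then decides whether it is singular.
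Finally, the reconstruction is checked to be invariant under rotations
of the factors. The fact that every solution has these factor spaces is
left implicit. For the generic statement, the degradations are reduced
to selection matrices by a change of coordinates, and an example with
the required rank is exhibited.

The constructive guarantee \cite[Theorem~2]{Borsoi} is likewise tied to
an algorithm that computes the factors and then solves a
Kronecker-structured system for the core. The result
\cite[Theorem~3.2]{Wang}, which for separable blurring and a generic
core is a version of case~a) below, uses a uniqueness theorem for
block-term decompositions. The formula in \cite[Theorem~III.1]{CC}
requires the multilinear rank to survive compression in all three modes
at once. That forces both a) and b) below, whereas the theorem of
\cite{PUCB} needs only one of them.

The argument closest to ours is \cite[Proposition~V.6]{PUCB}. It
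verifies a blind reconstruction formula in case~b) by inverting $\mP_M$
on $\Span{\mW}$. We use injectivity in the same spirit, in both cases,
but on a difference of solutions. The least-squares problem, the
Kronecker sum and its spectrum, the choice of bases and the invariance
check then all disappear.

\section{Fiber-based recoverability}\label{sec:main}

\subsection{Deterministic recovery conditions}

The following is \cite[Theorem~V.1]{PUCB}.

\begin{theorem}\label{thm:det}
Let $\tY$ be as in \eqref{eq:tucker}, with factors of full column rank,
and let $\tY_M$, $\tY_H$ be given by \eqref{eq:model}. Consider the
conditions
\begin{itemize}
\item[a)] $\rank{\mP_1\mU}=R_1$ and $\rank{\mP_2\mV}=R_2$;
\item[b)] $\rank{\mP_M\mW}=R_3$.
\end{itemize}
\begin{enumerate}
\item If a) or b) holds, and
\begin{equation}\label{eq:ranks}
\begin{gathered}
\rank{\unfold{Y}{1}_M}=R_1,\quad \rank{\unfold{Y}{2}_M}=R_2,\\
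\rank{\unfold{Y}{3}_H}=R_3,
\end{gathered}
\end{equation}
then $\tY$ is the only solution.
\item If a) and b) both fail, then there are infinitely many solutions
of the form \eqref{eq:tucker}, at arbitrarily large distances
from~$\tY$.
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Proof of 2)} Since a) and b) fail, there are nonzero
vectors $\vect{a},\vect{b},\vect{c}$ such that
$\mP_M\mW\vect{c}=\vect{0}$ and at least one of $\mP_1\mU\vect{a}$,
$\mP_2\mV\vect{b}$ is zero. Adding
$t\,\vect{a}\otimes\vect{b}\otimes\vect{c}$ to the core gives
\[
\hY_t=\tY+t\,(\mU\vect{a})\otimes(\mV\vect{b})\otimes(\mW\vect{c}),
\quad t\in\RR.
\]
Both degradations annihilate the tensor multiplying $t$, and it is
nonzero because the factors have full column rank. Hence the $\hY_t$
form a line of solutions.

\item \emph{Proof of 1)} Let $\hY$ be a solution. The space
$S_1(\tY_M)$ has dimension $R_1$. By \eqref{eq:observed} and
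\eqref{eq:spans}, it lies in both $S_1(\hY)$ and $\Span{\mU}$, which
have dimension at most $R_1$. Hence $S_1(\hY)=\Span{\mU}$. In the same
way, $S_2(\hY)=\Span{\mV}$ and, using $\tY_H$, $S_3(\hY)=\Span{\mW}$.
So the fibers of $\tD=\hY-\tY$ in modes $1,2,3$ lie in $\Span{\mU}$,
$\Span{\mV}$, $\Span{\mW}$, respectively. Moreover, both degradations
annihilate $\tD$.

Under a), $\mP_1$ is injective on $\Span{\mU}$ and $\mP_2$ on
$\Span{\mV}$. Each slice $\mD=\tD_{:,:,k}$ satisfies
$\mP_1\mD\mP_2^\T=\matr{0}$. The columns of $\mD\mP_2^\T$ lie in
$\Span{\mU}$, so $\mD\mP_2^\T=\matr{0}$. The rows of $\mD$ lie in
$\Span{\mV}$, so $\mD=\matr{0}$.

Under b), $\mP_M$ is injective on $\Span{\mW}$ and annihilates every
mode-3 fiber of $\tD$, so these fibers are zero. In both cases
$\hY=\tY$. \qedhere
\end{itemize}
\end{proof}

\begin{remark}\label{rem:less}
Case a) of part 1 uses only modes 1 and 2. It needs no hypothesis on
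$\mW$, on $\rank{\unfold{Y}{3}_H}$, or on the third rank of $\hY$
(which is also left free in \cite[Theorem~3.2]{Wang}). Case b) uses
only mode 3, and the spatial degradation enters it only through the
last inclusion in \eqref{eq:observed}.
\end{remark}

This remark gives \cite[Corollary~V.3]{PUCB} directly, without the
partial uniqueness theorem of \cite{Guo} used there.

\begin{corollary}[CP model]
Let $\tY=\cpd{\mA}{\mB}{\mC}$ have $F$ terms. Suppose that
$\rank{\mP_1\mA}=\rank{\mP_2\mB}=F$ and that every column of $\mP_M\mC$
is nonzero. Then $\tY$ is the only consistent tensor admitting a CP
model with $F$ terms.
\end{corollary}

\begin{proof}
The matrices $\mA$ and $\mB$ have full column rank. So does
$(\mP_M\mC)\odot\mB$, since $\mP_M\mC$ has no zero column. Hence
$\unfold{Y}{1}_M=((\mP_M\mC)\odot\mB)\mA^\T$ has rank $F$, and by
symmetry so has $\unfold{Y}{2}_M$. By \eqref{eq:spans}, the unfoldings
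of any CP model with $F$ terms have rank at most $F$. Case a) now
applies with $\mU=\mA$ and $\mV=\mB$, by Remark~\ref{rem:less}.
\end{proof}

Theorem~\ref{thm:det} says nothing when a) or b) holds but
\eqref{eq:ranks} fails. That case is settled by a rank-one change of a
factor, in place of a rank-one change of the core.

\begin{proposition}[Converse]\label{prop:converse}
In the setting of Theorem~\ref{thm:det}, assume \eqref{eq:strict}, and
let the multilinear rank of $\tY$ be exactly $\vect{R}$. Then $\tY$ is
the only solution if and only if the hypotheses of part 1 hold.
Otherwise, a line of solutions passes through $\tY$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:det} and its proof, it remains to find such a line
when \eqref{eq:ranks} fails. By \eqref{eq:observed}, one of the three
ranks is then too small.

Suppose that $\rank{\unfold{Y}{1}_M}<R_1=\dim S_1(\tY)$. Choose a
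nonzero $\vect{z}\in S_1(\tY)$ orthogonal to $S_1(\tY_M)$ and, using
$I_H<I$, a nonzero $\vect{x}$ with $\mP_1\vect{x}=\vect{0}$. Put
$\matr{T}_t=\matr{I}+t\,\vect{x}\vect{z}^\T$ and
\[
\hY_t=\tY\bullet_1\matr{T}_t=\mlprod{\tG}{\matr{T}_t\mU}{\mV}{\mW}.
\]
The HSI is unchanged because $\mP_1\matr{T}_t=\mP_1$. The MSI is
unchanged because $\matr{T}_t$ fixes all its mode-1 fibers. Thus each
$\hY_t=\tY+t\,\tY\bullet_1(\vect{x}\vect{z}^\T)$ is a solution. The
tensor multiplying $t$ is nonzero, since $\vect{z}$ is not orthogonal
to $S_1(\tY)$.

Mode 2 is symmetric. In mode 3, take a nonzero $\vect{z}\in S_3(\tY)$
orthogonal to $S_3(\tY_H)$ and a nonzero $\vect{x}\in\ker\mP_M$, and
exchange the roles of the two images.
\end{proof}

For example, in pansharpening ($K_M=1$) the MSI is a matrix, so its
first two unfoldings have the same rank. Under \eqref{eq:strict}, an
SRI of multilinear rank $\vect{R}$ with $R_1\neq R_2$ is therefore
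never the only solution.

\subsection{Recovery conditions for generic tensors}

The generic form of the result is \cite[Theorem~V.4]{PUCB}. To prove
it, we compute the ranks that appear in Theorem~\ref{thm:det}.

\begin{theorem}\label{thm:gen}
Fix $\mP_1,\mP_2,\mP_M$ of full row rank, and let
$\vect{R}\le(I,J,K)$. Draw $(\tG,\mU,\mV,\mW)$ from an absolutely
continuous joint distribution, and define $\tY,\tY_M,\tY_H$ by
\eqref{eq:tucker} and \eqref{eq:model}.
\begin{enumerate}
\item Suppose that $(R_1,R_2)\le(I_H,J_H)$ or $R_3\le K_M$. If,
moreover,
\begin{equation}\label{eq:gen}
\begin{cases}
R_1\le R_2\min(R_3,K_M),\\
R_2\le R_1\min(R_3,K_M),\\
R_3\le\min(R_1,I_H)\min(R_2,J_H),
\end{cases}
\end{equation}
then, almost surely, $\tY$ is the only solution.
\item Suppose that $R_3>K_M$, and that $R_1>I_H$ or $R_2>J_H$. Then,
almost surely, there are infinitely many solutions of the form
\eqref{eq:tucker}, at arbitrarily large distances from $\tY$.
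\end{enumerate}
\end{theorem}

\begin{proof}
We use one standard fact. For a fixed $\mM\in\RR^{m\times n}$ and
Lebesgue-almost every $\mX\in\RR^{n\times k}$,
\begin{equation}\label{eq:generic_rank}
\rank{\mM\mX}=\min(\rank{\mM},k).
\end{equation}
Indeed, the right-hand side is an upper bound. It is attained for some
$\mX$, because the columns of $\mM\mX$ can be any $k$ vectors of
$\Span{\mM}$. Some minor of that order is thus a nonzero polynomial in
$\mX$, and vanishes only on a null set.

By \eqref{eq:generic_rank}, almost all $\mU,\mV,\mW$ have full column
rank and satisfy
\[
\begin{split}
r_1&:=\rank{\mP_1\mU}=\min(R_1,I_H),\\
r_2&:=\rank{\mP_2\mV}=\min(R_2,J_H),\\
r_3&:=\rank{\mP_M\mW}=\min(R_3,K_M).
\end{split}
\]
Fix such factors. In the product
$\unfold{Y}{1}_M=((\mP_M\mW)\boxtimes\mV)\unfold{G}{1}\mU^\T$, the
first matrix has rank $r_3R_2$ and the last has full row rank. Apply
\eqref{eq:generic_rank} with $\mX=\unfold{G}{1}$, and argue likewise
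for $\unfold{Y}{2}_M$ and $\unfold{Y}{3}_H$. For almost every $\tG$, we
obtain
\begin{equation}\label{eq:values}
\begin{split}
\rank{\unfold{Y}{1}_M}&=\min(R_1,R_2r_3),\\
\rank{\unfold{Y}{2}_M}&=\min(R_2,R_1r_3),\\
\rank{\unfold{Y}{3}_H}&=\min(R_3,r_1r_2).
\end{split}
\end{equation}
By Fubini's theorem and absolute continuity, all these equalities hold
almost surely. When they hold, a) means $(R_1,R_2)\le(I_H,J_H)$,
b) means $R_3\le K_M$, and \eqref{eq:ranks} means \eqref{eq:gen}. Both
parts now follow from Theorem~\ref{thm:det}.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:gen}, assume \eqref{eq:strict} and
that each $R_p$ is at most the product of the other
two.\footnote{The multilinear rank of any tensor has this property.} If
the hypotheses of part 1 fail, then almost surely a line of solutions
passes through $\tY$.
\end{corollary}

\begin{proof}
Formula \eqref{eq:values}, applied with identity matrices as
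degradations, shows that $\tY$ almost surely has multilinear rank
$\vect{R}$. The claim follows from Proposition~\ref{prop:converse} and
the equivalences at the end of the preceding proof.
\end{proof}

\subsection{The blind case}

Suppose now that $\tY_H$ is obtained by applying one unknown linear
map, not necessarily separable, to every slice $\tY_{:,:,k}$. Call
$\hY$ consistent if $\hY\bullet_3\mP_M=\tY_M$ and if some map of this
kind sends $\hY$ to $\tY_H$. The mode-3 fibers of $\tY_H$ are still
linear combinations of those of $\hY$, so the last inclusion in
\eqref{eq:observed} remains true.

By Remark~\ref{rem:less}, case b) applies unchanged. If
$\rank{\unfold{Y}{3}_H}=\rank{\mP_M\mW}=R_3$, then $\tY$ is the only
consistent tensor whose third rank is at most $R_3$. These are the
conditions under which \cite[Proposition~V.6]{PUCB} shows that the
blind algorithm of that paper returns $\tY$.

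\section{Conclusion}

We have derived the recoverability theorem for the coupled Tucker model
from a dimension count on fiber spaces and a rank-one perturbation of
the core. A rank-one perturbation of a factor shows that its sufficient
conditions are also necessary, when all three degradation matrices
reduce the dimension and the multilinear rank is specified exactly.
Like the original theorem, these results concern noiseless data. It
would be interesting to know whether a quantitative form of the
dimension count gives equally short proofs of error bounds under noise.

\end{document}
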